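\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Popt}{\mathrm{P}^\star}
\newcommand{\xs}{x^\star}
\newcommand{\ip}[2]{\langle #1 \,|\, #2\rangle}
\newcommand{\Mn}{\mathrm{M}_n}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bfseries A Short Convergence Proof for the\\ Recursive Adaptive Frank-Wolfe Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
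\noindent
Kaiser and Sutter proved two-sided error bounds for a Frank-Wolfe algorithm that sees only estimates of its domain and its objective. We give a short, self-contained proof of these bounds. The error lies between two weighted means of linear functions of the oracle outputs, and one elementary inequality controls both means: the lower bound comes from exchanging the roles of the oracle output and the true minimizer. The proof halves the bias attributed to the objective estimates. It also gives their acceleration theorem for inner approximations in a stronger form, with rate $\mathcal{O}(1/n^2)$, no bias term, and no strong convexity of the domain.

\medskip\noindent
\textbf{Keywords.} Frank-Wolfe Algorithm $\cdot$ Estimated Constraints $\cdot$ Hausdorff Distance $\cdot$ Convergence Analysis
\end{abstract}

\section{Introduction}

The Frank-Wolfe algorithm \cite{FW} solves constrained convex problems using only linear minimization over the feasible set. Let $D$ be a nonempty compact convex subset of a finite-dimensional Hilbert space $H$ with inner product $\ip{\cdot}{\cdot}$, let $f$ be convex and continuously differentiable, and consider
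\begin{equation}\label{P}
  \text{minimize } f(x) \text{ subject to } x\in D. \tag{P}
\end{equation}
Fix a minimizer $\xs$ and write $\Popt=f(\xs)$. With step-sizes $\lambda_n=2/(n+2)$, the classical iterates satisfy
\begin{equation}\label{classical}
  0\le f(x_n)-\Popt\le C\lambda_n,
\end{equation}
where $C$ is the curvature constant \cite[Theorem 1]{Jaggi}.

\paragraph{The Setting.}
Kaiser and Sutter \cite{KS} ask what remains of \eqref{classical} when $D$ and $f$ are learned from data while the algorithm runs. Their method takes one step for each new pair of estimates.

\begin{algo}[Recursive Adaptive Frank-Wolfe Algorithm \cite{KS}]\label{alg}
Given estimates $(D_k)_{k\in\NN}$ and $(f_k)_{k\in\NN}$ and a point $x_0$, compute for $k=1,2,\dots$
\[
  s_k\in\argmin\{\ip{s}{\nabla f_k(x_{k-1})}: s\in D_k\},
  \qquad
  x_k=x_{k-1}+\lambda_{k-1}(s_k-x_{k-1}).
\]
\end{algo}

\noindent
These iterates can leave $D$, so $f(x_n)-\Popt$ can have either sign. The main result of \cite{KS} bounds it from both sides in terms of the accuracy of the estimates, first in the limit (Theorem 1 there) and then with rates (Theorem 2). Their Theorems 3 and 4 give faster rates for outer and inner approximations of $D$. Our theorems carry the same numbers.

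\paragraph{Contributions.}
\begin{itemize}
  \item We derive Theorems \ref{thm:asymptotic} and \ref{thm:rate} from a single two-sided estimate. The key observation is that $\xs$ itself solves a linear minimization problem, namely over $D$ in the direction $\nabla f(\xs)$. One comparison of linear minimizers therefore serves for both sides. This removes the gap process, the analysis of the distance from $x_n$ to $D$ with its separate recursion, the induction lemma, and the restart argument of \cite[Section 3]{KS}.
  \item The conclusions improve along the way. The bias $2\eta_2\Delta$ in \cite{KS} becomes $\eta_2\Delta$, and the proof of Theorem \ref{thm:asymptotic} needs no curvature bound.
  \item The same two ingredients prove Theorems \ref{thm:outer} and \ref{thm:inner}. For the latter, one paragraph replaces Lemmas 8 and 9, Proposition 2 and the main argument in \cite[Section 4.2]{KS}, and it gives a stronger bound under weaker hypotheses.
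\end{itemize}

\paragraph{Related Work.}
The only earlier proof of these theorems that we know is the one in \cite{KS}, which adapts the induction of Jaggi \cite{Jaggi}. The one-step inequality \eqref{increment} below is the usual Frank-Wolfe estimate, and summing it with quadratic weights is also standard. Freund and Grigas \cite{FG} do so for exact and inexact oracles; see also Hu \cite{Hu}. Richt\'arik and Tovmasyan \cite[Theorem 4]{RT} give a short inductive analysis with additive errors that compares directly with $\xs$, as we do. Convergence for exact data and a merely uniformly continuous gradient is proved in \cite[Theorem 3.3]{Xu}. In all these fixed-domain analyses the iterates are feasible, so the question of a lower bound does not arise. Frank-Wolfe methods over estimated polytopes, designed to keep the iterates feasible, appear in \cite{UKK,FSMKH}.

For Theorem \ref{thm:inner} we borrow two ideas. Testing the oracle against a point displaced from an interior minimizer goes back to Gu\'elat and Marcotte \cite{GM}; we use it in the form presented with \cite[Corollary 9]{RT}. Showing that a rescaled error cannot grow once it is large is familiar from herding \cite{CWS}, and a related case distinction underlies the $\mathcal{O}(1/n^2)$ rates for exact data in \cite{Bach,WKP}.

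\paragraph{Structure.}
Section \ref{sec:model} states the model. Section \ref{sec:main} proves the main result, and Section \ref{sec:acc} treats acceleration. No result from the papers cited above is used in the proofs.

\paragraph{Notation.}
We write $\NN=\{1,2,\dots\}$ and set random objects in bold. The Hausdorff distance $d_H(Y,Z)$ of nonempty compact sets is the least $d$ such that every point of either set lies within distance $d$ of the other set. The closed ball of radius $\rho$ about $x$ is $\mathbb{B}(x,\rho)$, and $\operatorname{aff}(D)$ is the affine hull of $D$.

\section{Stochastic Formulation}\label{sec:model}

We work in the model of \cite{KS}. On a probability space $(\Omega,\Sigma,\PP)$, let $(\Db_n)_{n\in\NN}$ be random nonempty compact convex subsets of $H$, and let $\Xb_0$ be a random starting point. The first assumption is in force throughout.

\begin{assumption}\label{ass:E}
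There are a compact convex set $E$ with $D\subseteq E\subseteq\operatorname{dom}(f)$ and a number $\varepsilon\in[0,1]$ such that the event
$N=\{\Xb_0\in E \text{ and } \Db_n\subseteq E\text{ for all }n\in\NN\}$
has probability at least $1-\varepsilon$.
\end{assumption}

\noindent
Let $(\Fb_n)_{n\in\NN}$ be random continuously differentiable functions on $E$. On $N$, the iterate process $(\Xb_n)$ is the output of Algorithm \ref{alg} for these data, and it stays in $E$ by convexity. Its values outside $N$ play no role. The minimizers are chosen measurably as part of the definition of the process, but our estimates hold for every choice. Write $\|\cdot\|_\infty$ for the supremum over $E$ of the norm. The accuracy of the data is described by one of the following two conditions.

\begin{assumption}\label{ass:limit}
For some $\beta_1,\beta_2\in[0,1]$ and $\eta_1,\eta_2\ge0$,
\[
  \PP\Big[\limsup_{n\to\infty}d_H(\Db_n,D)\le\eta_1\Big]\ge1-\beta_1,
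  \qquad
  \PP\Big[\limsup_{n\to\infty}\|\nabla\Fb_n-\nabla f\|_\infty\le\eta_2\Big]\ge1-\beta_2 .
\]
\end{assumption}

\begin{assumption}\label{ass:rate}
For some $\beta_1,\beta_2\in[0,1]$, $r_1,r_2\in(0,1]$ and $c_1,c_2,\eta_1,\eta_2\ge0$,
\begin{align*}
  \PP\big[d_H(\Db_{n+1},D)\le c_1\lambda_n^{r_1}+\eta_1\text{ for all }n\in\NN\big]&\ge1-\beta_1,\\
  \PP\big[\|\nabla\Fb_{n+1}-\nabla f\|_\infty\le c_2\lambda_n^{r_2}+\eta_2\text{ for all }n\in\NN\big]&\ge1-\beta_2 .
\end{align*}
\end{assumption}

\noindent
Assumption \ref{ass:limit} follows from Assumptions 1 and 3 of \cite{KS}, which also constrain function values. Assumption~\ref{ass:rate} is their Assumption 4. It says nothing about $\Db_1$ and $\Fb_1$.

\begin{remark}\label{rem:known}
When $f$ is known, we have $\Fb_n=f$ and take $c_2=\eta_2=\beta_2=0$ and $r_2=1$. In this case \cite{KS} also allows $E$ to be random. We argue at one sample point at a time, so Theorems \ref{thm:asymptotic}--\ref{thm:outer} cover this variant with the same proofs. The constants that depend on $E$ are then random.
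\end{remark}

\section{Analysis and Convergence Results}\label{sec:main}

\subsection{Analysis Tools}

\paragraph{Constants and Errors.}
Put $\Delta=\operatorname{diam}(E)$ and $L=\|\nabla f\|_\infty$. The curvature constant is the least $C\in[0,\infty]$ such that
\[
  f(x+\lambda(s-x))-f(x)-\lambda\ip{s-x}{\nabla f(x)}\le \tfrac12C\lambda^2
  \qquad\text{for all } x,s\in E,\ \lambda\in(0,1].
\]
Fix a sample point in $N$, and denote the realized objects by $D_k,f_k,s_k,x_k$. Set
\[
  e_k=f(x_k)-\Popt,\qquad d_k=d_H(D_k,D),\qquad
  b_k=\min\{L\Delta,\ Ld_k+\Delta\|\nabla f_k-\nabla f\|_\infty\}.
\]
The cap $L\Delta$ serves only to handle the first step. Define the linearization error $q_k$ by
\begin{equation}\label{q}
  e_k=e_{k-1}+\lambda_{k-1}\big(\ip{s_k-x_{k-1}}{\nabla f(x_{k-1})}+q_k\big),
  \qquad\text{so that}\qquad q_k\le\tfrac12C\lambda_{k-1}.
\end{equation}

\paragraph{Weighted Means.}
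For a sequence $(a_k)$ of numbers or vectors, let
\[
  \Mn[a_k]=\frac{2}{n(n+1)}\sum_{k=1}^n k\,a_k .
\]
The weights sum to one. For $r\in(0,1]$ the number $k\lambda_{k-1}^r=k^{1-r}(2k/(k+1))^r$ increases with $k$, so it is at most $(n+1)\lambda_n^r$ for $k\le n$. Hence
\begin{equation}\label{mean}
  \Mn[\lambda_{k-1}^r]\le2\lambda_n^r .
\end{equation}

\subsection{Intermediate Results}

\paragraph{Comparing Linear Minimizers.}
All errors in the data enter through the following inequality.

\begin{lemma}\label{lem}
Let $Y,Z\subseteq E$ be nonempty and compact, and let $y$ minimize $\ip{\cdot}{p}$ over $Y$. Then
\[
  \ip{y-z}{g}\le\|g\|\,d_H(Y,Z)+\Delta\|g-p\|\qquad\text{for all } z\in Z,\ g\in H.
\]
\end{lemma}

\begin{proof}
Choose $z'\in Y$ with $\|z'-z\|\le d_H(Y,Z)$ and write
\[
  \ip{y-z}{g}=\ip{y-z'}{p}+\ip{z'-z}{g}+\ip{y-z'}{g-p}.
\]
The first term is nonpositive. Apply the Cauchy--Schwarz inequality to the other two.
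\end{proof}

\paragraph{Bounding the Error from Both Sides.}
We apply the lemma to the pair $(s_k,\xs)$ and then to the pair $(\xs,s_k)$.

\begin{proposition}\label{prop}
At every sample point in $N$ and for every $n\in\NN$,
\[
  -\Mn[Ld_k]\ \le\ f(x_n)-\Popt\ \le\ \Mn[b_k+q_k].
\]
\end{proposition}

\begin{proof}
Convexity gives $\ip{\xs-x_{k-1}}{\nabla f(x_{k-1})}\le-e_{k-1}$. Insert this in \eqref{q} and multiply by $k(k+1)$:
\begin{equation}\label{increment}
  k(k+1)e_k-(k-1)k\,e_{k-1}\le2k\big(\ip{s_k-\xs}{\nabla f(x_{k-1})}+q_k\big).
\end{equation}
The update rule, multiplied by the same factor, reads $k(k+1)x_k-(k-1)k\,x_{k-1}=2k\,s_k$. Sum both relations over $k\le n$. The second gives $x_n=\Mn[s_k]$, and $e_n\ge\ip{x_n-\xs}{\nabla f(\xs)}$ by convexity, so
\begin{equation}\label{sandwich}
  \Mn\big[\ip{s_k-\xs}{\nabla f(\xs)}\big]\ \le\ e_n\ \le\ \Mn\big[\ip{s_k-\xs}{\nabla f(x_{k-1})}+q_k\big].
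\end{equation}
Now $s_k$ minimizes $\ip{\cdot}{\nabla f_k(x_{k-1})}$ over $D_k$, and $\xs$ minimizes $\ip{\cdot}{\nabla f(\xs)}$ over $D$ by first-order optimality. Lemma \ref{lem}, together with the trivial bound $L\Delta$, therefore gives
\[
  \ip{s_k-\xs}{\nabla f(x_{k-1})}\le b_k
  \qquad\text{and}\qquad
  \ip{\xs-s_k}{\nabla f(\xs)}\le Ld_k. \qedhere
\]
\end{proof}

\subsection{Convergence of Algorithm \ref*{alg}}

Both forms of the main result can be read off from Proposition \ref{prop}. In each proof we fix a sample point lying in $N$ and in the two events of the relevant assumption. By the union bound, these points form an event of probability at least $1-(\beta_1+\beta_2+\varepsilon)$.

\begin{theorem}[Asymptotic Convergence]\label{thm:asymptotic}
Under Assumptions \ref{ass:E} and \ref{ass:limit}, with probability at least $1-(\beta_1+\beta_2+\varepsilon)$,
\[
  -\eta_1L\le\liminf_{n\to\infty}f(\Xb_n)-\Popt\le\limsup_{n\to\infty}f(\Xb_n)-\Popt\le\eta_1L+\eta_2\Delta .
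\]
\end{theorem}

\begin{proof}
By the mean value theorem, $q_k=\ip{s_k-x_{k-1}}{\nabla f(\xi_k)-\nabla f(x_{k-1})}$ for some $\xi_k\in E$ within distance $\lambda_{k-1}\Delta$ of $x_{k-1}$. Since $\nabla f$ is uniformly continuous on $E$, we get $q_k\to0$. The weight of each fixed index in $\Mn$ tends to zero, so $\limsup_n\Mn[a_k]\le\limsup_k a_k$ for every real sequence. Apply this to the two means in Proposition \ref{prop}.
\end{proof}

\begin{theorem}[Convergence Rate]\label{thm:rate}
Let Assumptions \ref{ass:E} and \ref{ass:rate} hold, and let $C<\infty$. Put $r=\min\{r_1,r_2\}$, $\theta=L\Delta$ and
\[
  A=2(c_1L+\theta),\qquad B=2(c_1L+c_2\Delta+\theta)+C.
\]
Then, with probability at least $1-(\beta_1+\beta_2+\varepsilon)$,
\[
  -A\lambda_n^{r_1}-\eta_1L\ \le\ f(\Xb_n)-\Popt\ \le\ B\lambda_n^r+\eta_1L+\eta_2\Delta
  \qquad\text{for all }n\in\NN.
\]
If the events in Assumption \ref{ass:rate} also include the index $n=0$, the same holds with $\theta=0$.
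\end{theorem}

\begin{proof}
For every $k\in\NN$,
\[
  Ld_k\le\tfrac12A\lambda_{k-1}^{r_1}+\eta_1L
  \qquad\text{and}\qquad
  b_k+q_k\le\tfrac12B\lambda_{k-1}^{r}+\eta_1L+\eta_2\Delta .
\]
For the steps covered by Assumption \ref{ass:rate}, this follows from \eqref{q} and $\lambda_{k-1}\le1$, even with $\theta=0$. For $k=1$ it follows from $Ld_1\le L\Delta$, $b_1\le L\Delta$ and $\lambda_0=1$. Take means, and use \eqref{mean} and Proposition \ref{prop}.
\end{proof}

\subsection{Comments on the Assumptions}

The proof of the main result is complete. This subsection only compares its statement with that of \cite{KS}.

\paragraph{The Constants.}
The proof of \cite[Theorem 2]{KS} uses the rate assumption at $n=0$ as well, and obtains $A=2c_1L$, $B=2c_1L+4c_2\Delta+C$ and the upper bias $\eta_1L+2\eta_2\Delta$. Theorem \ref{thm:rate} with $\theta=0$ matches or improves each of these. With $\theta=L\Delta$ it covers the assumption as stated there. For exact data, $E=D$ and $\theta=0$, it reduces to \eqref{classical}.

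Neither coefficient in the bias $\eta_1L+\eta_2\Delta$ can be lowered. Take $D=E=[0,1]$ and $f(x)=Lx$. For $\eta_1\le1$, the data $D_k=[\eta_1,1]$ and $f_k=f$ give $e_n=\eta_1L$. The data $D_k=D$ and $f_k=0$ have $\eta_2=L$ and allow $s_k=1$, which gives $e_n=\eta_2\Delta$.

\paragraph{Finite Curvature.}
The condition $C<\infty$ is implicit in \cite[Theorem 2]{KS}, since the constant $B$ there contains $C$. The following example shows that it cannot be omitted. Let $D=E=\{(v,w)\in\RR^2: v^2\le w\le1\}$, and for $n\in\NN$ put
\[
  t_n=\tfrac12n^{-5/4},\qquad
  \tau_n=\tfrac12\big(nt_n+(n+2)t_{n+1}\big)=\tfrac14\big(n^{-1/4}+(n+1)^{-1/4}+(n+1)^{-5/4}\big).
\]
Both sequences lie in $(0,1)$ and decrease strictly to zero. Interpolating the derivative linearly, we obtain an even convex $C^1$ function $\varphi$ with $\varphi(0)=0$ and $\varphi'(t_n)=2\tau_n$. Let $f(v,w)=\varphi(v)+w$, so that $\Popt=0$. Take $f_k=f$ for all $k$, $D_1=\{(-t_1,1)\}$, and $D_k=D$ for $k\ge2$. Then Assumption \ref{ass:rate} holds surely with $r_1=r_2=1$ and $\eta_1=\eta_2=0$.

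By induction, $x_n$ has first coordinate $(-1)^nt_n$ and $s_{n+1}=((-1)^{n+1}\tau_n,\tau_n^2)$. The second coordinate of $x_n$ is thus a convex combination of $1,\tau_1^2,\dots,\tau_{n-1}^2$. Hence $e_n\ge\tau_n^2\ge n^{-1/2}/16$, which is not $\mathcal{O}(\lambda_n)$.

\section{Convergence Acceleration}\label{sec:acc}

As in \cite[Section 4]{KS}, the objective is now known, and Remark \ref{rem:known} applies.

\subsection{Outer Approximations}

If the estimates contain $D$, then $\xs$ competes in every linear subproblem.

\begin{theorem}[Accelerated Upper Bound]\label{thm:outer}
Let $\Fb_n=f$, let Assumptions \ref{ass:E} and \ref{ass:rate} hold, and suppose that $\PP[D\subseteq\Db_n\text{ for all }n\in\NN]\ge1-\delta$. Then, with $A$ as in Theorem \ref{thm:rate} and with probability at least $1-(\beta_1+\varepsilon+\delta)$,
\[
  -A\lambda_n^{r_1}-\eta_1L\le f(\Xb_n)-\Popt\le C\lambda_n\qquad\text{for all }n\in\NN.
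\]
\end{theorem}

\begin{proof}
Work on the intersection of the three events. The lower bound is that of Theorem \ref{thm:rate}, whose proof did not involve $C$. Since $\xs\in D_k$, we have $\ip{s_k-\xs}{\nabla f(x_{k-1})}\le0$. Thus \eqref{sandwich}, \eqref{q} and \eqref{mean} give $e_n\le\Mn[q_k]\le C\lambda_n$.
\end{proof}

\subsection{Inner Approximations}

If the estimates lie in $D$, we take $E=D$ as in \cite{KS}, so that $C$, $L$ and $\Delta$ refer to $D$. For $\mu>0$, we call $f$ $\mu$-strongly convex on $D$ if $f(y)\ge f(x)+\ip{y-x}{\nabla f(x)}+\frac\mu2\|y-x\|^2$ for all $x,y\in D$. An interior minimizer leaves room to apply Lemma \ref{lem} at a point beyond $\xs$, and this room absorbs the error of the domain estimate.

\begin{theorem}[Accelerated Convergence]\label{thm:inner}
Let $\Fb_n=f$ be $\mu$-strongly convex on $D$. Let Assumption \ref{ass:E} hold with $E=D$ and $\varepsilon=\delta$, let Assumption \ref{ass:rate} hold, and let $C<\infty$. Suppose that $\mathbb{B}(\xs,\rho)\cap\operatorname{aff}(D)\subseteq D$ for some $\rho>\eta_1$. Choose $m\in\NN$ with $\sigma=\rho-\eta_1-c_1\lambda_m^{r_1}>0$, and put
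\[
  K=\max\Big\{m(m+1)L\Delta,\ \frac{C^2}{2\mu\sigma^2}+2C\Big\}.
\]
Then, with probability at least $1-(\beta_1+\delta)$,
\[
  0\le f(\Xb_n)-\Popt\le\frac{K}{n(n+1)}\qquad\text{for all }n\in\NN.
\]
\end{theorem}

\begin{proof}
Fix a sample point in $N$ and in the first event of Assumption \ref{ass:rate}, and put $u_k=k(k+1)e_k$. The iterates lie in $D$, so $0\le e_k\le L\Delta$, and $u_k\le K$ for $k\le m$. Let $k>m$, so that $d_k\le\rho-\sigma$. Let $p$ be the orthogonal projection of $\nabla f(x_{k-1})$ onto the span of $D-D$. The two vectors have the same inner product with any difference of points of $D$, so $s_k$ minimizes $\ip{\cdot}{p}$ over $D_k$. Lemma \ref{lem} with $g=p$ and $z=\xs-\rho p/\|p\|\in D$ (or $z=\xs$ if $p=0$) gives
\[
  \ip{s_k-\xs}{\nabla f(x_{k-1})}=\ip{s_k-z}{p}-\rho\|p\|\le(d_k-\rho)\|p\|\le-\sigma\|p\|.
\]
By strong convexity, $e_{k-1}\le\ip{x_{k-1}-\xs}{p}-\frac\mu2\|x_{k-1}-\xs\|^2\le\|p\|^2/(2\mu)$, so $k\|p\|\ge\sqrt{2\mu u_{k-1}}$. Since $kq_k\le C$, inequality \eqref{increment} yields
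\[
  u_k\le u_{k-1}-2\sigma\sqrt{2\mu u_{k-1}}+2C.
\]
If $u_{k-1}\ge C^2/(2\mu\sigma^2)$, then $u_k\le u_{k-1}$. Otherwise $u_k\le u_{k-1}+2C\le K$. Hence $u_k$ never exceeds $K$.
\end{proof}

\begin{remark}
Theorem 4 of \cite{KS} assumes in addition that $D$ is a strongly convex set, and that the distance from $\xs$ to the relative boundary of $D$ exceeds $3\eta_1$. That distance is an admissible $\rho$ above; if $D$ is a single point, every $\rho>\eta_1$ is admissible. The conclusion there is the bound $B'\lambda_{n-1}^{2r_1}+\frac32\eta_1L$ for large $n$, with a constant $B'$ that contains $C$. It holds with probability at least $1-(\beta_1+\delta+\pi)$, where $\pi$ is the probability that $\nabla f$ vanishes at some iterate. Since $1/(n(n+1))\le\lambda_{n-1}^{2}\le\lambda_{n-1}^{2r_1}$, Theorem \ref{thm:inner} implies that statement. It also shows that $r_1$ and $\eta_1$ affect only the constant.
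\end{remark}

\end{document}
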